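# Source Finding in Scale-Free Trees: Query Budgets for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi et al. asked how many possibly untruthful answers to "Are you the source, and if not, who told you?" are needed to find the source of a diffusion with probability $1-\delta$, and how much adaptivity saves. Their analysis covers regular trees, and they study scale-free networks only by simulation. We answer both questions for Susceptible-Infected diffusion with exponential delays on Galton–Watson trees with minimum degree at least three and power-law exponent $\tau>3$. The snapshot size tends to infinity, and answers are independent and biased toward the truth. With $R$ rounds of querying, the optimal budget is $\delta^{-1/a_R+o(1)}$, where
$$a_R=(\tau-1)\,\frac{(\tau-3/2)^R-1}{\tau-5/2}-R .$$
The lower bound holds for all algorithms, even with truthful answers, and an explicit algorithm attains the exponent. The exponent $1/a_R$ decays geometrically in $R$, and its form reflects the precision with which a hub reveals its own infection time. If identity answers can be false, the fully adaptive budget is $\Theta(\log(1/\delta))$, so the adaptivity gap is $\delta^{-1/(\tau-2)+o(1)}$.

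## I. Introduction

A snapshot of the nodes reached by a rumor narrows down its origin but does not determine it. Choi, Moon, Woo, Son, Shin and Yi [1] therefore let an investigator question the infected nodes, who may lie. They compare non-adaptive (**NA**) querying, in which all questions are chosen at once, with adaptive (**AD**) querying. For two restricted classes of algorithms on regular trees, they state that error probability $\delta$ costs between about $\delta^{-1/2}$ and $\delta^{-1}$ non-adaptive queries, but only polylogarithmically many adaptive ones. They call the ratio the *adaptivity gap*, and report similar trends in simulations on scale-free and social networks.

On regular trees, this gap is not polynomial once all algorithms are allowed. Addario-Berry et al. [8] construct a set of $\exp(O(\sqrt{\log(1/\delta)}))$ nodes that contains the source with probability $1-\delta$, and it suffices to question each of them $O(\log(1/\delta))$ times. We show that hubs create a polynomial gap that no algorithm can avoid. We also determine how the gap shrinks when the questions are asked in a few batches, or *rounds*.

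Our results concern large snapshots on Galton–Watson trees with power-law exponent $\tau>3$ and minimum degree at least three, under the querying model of Section III. They are as follows.

**(a)** We prove that every $R$-round algorithm needs $\Omega_R(\delta^{-1/a_R})$ queries. The proof hides the source behind a chain of $R$ increasingly large hubs that are infected almost simultaneously.

**(b)** We give an $R$-round algorithm with budget $\delta^{-1/a_R+o(1)}$, where the $o(1)$ is uniform in $R$. For $\tau=4$, the optimal budgets for one, two and three rounds are $\delta^{-1/2}$, $\delta^{-2/17}$ and $\delta^{-4/105}$, up to factors $\delta^{o(1)}$. In contrast, the hop-distance algorithm of [1] needs $\Omega(\delta^{-1/(\tau-3)})$ queries, which is polynomially suboptimal even for one round.

**(c)** When identity answers can be false, we show that the fully adaptive budget is $\Theta(\log(1/\delta))$. This determines the exponent of the adaptivity gap for every $R$.

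Section II reviews earlier work, and Section III gives the model. Sections IV and V state the results for $R$ rounds and for full adaptivity. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

***(1) Estimation from a snapshot.*** Shah and Zaman introduced the rumor center [4]. They later analyzed it on random trees through continuous-time branching processes [5], an embedding that we also use. Their quantitative tail bound there assumes that degrees have exponential moments. Bubeck, Devroye and Lugosi [6] constructed confidence sets for the root of a growing tree. Khim and Loh [7] did so for diffusions on regular trees and named degree inhomogeneity as a direction for further work. The optimal order of the logarithm of the set size on regular trees was found in [8].

For Barabási–Albert trees, Contat et al. [9] showed that the optimal size is $\delta^{-1+o(1)}$, using the fact that the root is typically a high-degree node or adjacent to one. That is a different growth model, without queries. Our description of a path by the ranks of its branches is related to the encodings in [6], [8] and to heavy-path decompositions [16].

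***(2) Estimation with queries.*** The closest work is [1] and its conference versions [2], [3]. Lecomte, Ódor and Thiran [10] compare adaptive and non-adaptive source identification on a path, with queries that return infection times. Noisy direction queries on a given graph were studied by Emamjomeh-Zadeh, Kempe and Singhal [11] and by Dereniowski, Łukasiewicz and Uznański [12]. The last step of our fully adaptive algorithm is their multiplicative-weights method.

We know of no earlier upper or lower bound on the query budget for diffusions on heavy-tailed random trees.

## III. Model and Goal

### A. Diffusion Model

Fix $\tau>3$ and an integer $d_0\ge3$. Let $f=(f_k)_{k\ge d_0}$ be a probability distribution such that $f_kk^\tau$ is bounded above and below by positive constants.

The network is a random infinite tree with independent degrees. The source $v_1$ has degree law $f$, and every other node has degree law $\hat f_k=kf_k/\sum_jjf_j$. This is the local limit of the configuration model with degree law $f$, seen from a uniformly chosen node.

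The source is infected at time $0$, and the infection crosses each edge after an independent exponential delay of rate one. We write $t(v)$ for the infection time of $v$. The snapshot $G_N$ is the tree on the first $N$ infected nodes, labelled uniformly at random, together with their degrees in the network.

A *branch* of $v$ is a component of the network with $v$ removed. Its *size* is its number of infected nodes. The *rumor center* $v_{RC}$ is a node all of whose branches have size at most $N/2$ [4].

We use the notation
$$\beta=\tau-2>1,\qquad \gamma=\beta+\tfrac12,\qquad b_j=\frac{\gamma^j-1}{\gamma-1},$$
$$a_R=\sum_{j=1}^R\Big(\beta b_j-\tfrac12b_{j-1}\Big)=(\beta+1)b_R-R. \tag{1}$$
Thus $b_0=0$, $b_j=1+\gamma b_{j-1}$, $a_1=\beta$, and $\gamma^{R-1}\le a_R\le C\gamma^R$. A node other than the source has degree at least $x$ with probability of order $x^{-\beta}$.

Throughout, $L=\log(1/\delta)$. Positive constants $c,C$ may change from line to line, but never depend on $R$, $K$, $N$ or $\delta$.

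### B. Querying Model

Queries are as in [1]. An infected node is asked whether it is the source, and answers truthfully with probability $p>1/2$. After a "no", it is asked who infected it. It names the correct neighbor with probability $q>1/d_0$, and otherwise a uniformly random other neighbor. A source that has answered "no" names a uniformly random neighbor. Answers are independent, also when a node is questioned repeatedly.

An *$R$-round algorithm* sees $G_N$, submits $R$ successive batches of queries, and outputs a node $\hat v$. Each batch may depend on all earlier answers. The algorithm may be randomized, and it knows $f,p,q$. Its *budget* is a positive integer bounding the total number of queries in every execution.

### C. Goal

Let $K_R(\delta)$ be the least budget with which an $R$-round algorithm achieves $\limsup_{N\to\infty}\mathbb P[\hat v\ne v_1]\le\delta$. Let $K_\infty(\delta)$ be the same quantity with no limit on the number of rounds. Thus $K_1$ and $K_\infty$ are the optimal **NA** and **AD** budgets. We ask the two questions of [1] for every $R$.

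**Q1.** How does $K_R(\delta)$ grow as $\delta\to0$?

**Q2.** How large is the adaptivity gap $\mathrm{AG}_R(\delta)=K_R(\delta)/K_\infty(\delta)$?

## IV. Querying in $R$ Rounds: Necessary and Sufficient Budgets

### A. Challenges

The non-adaptive algorithm of [1] chooses its candidates by hop distance from the rumor center. On a scale-free tree, a hub can exhaust such a candidate set.

**Proposition 1.** *For large $K$, every algorithm whose output lies among the $K$ nodes closest to $v_{RC}$ satisfies $\liminf_N\mathbb P[\hat v\ne v_1]\ge cK^{-(\tau-3)}$.*

For $3<\tau<4$, that algorithm therefore needs more than the $O(1/\delta)$ queries that suffice on regular trees.

The following heuristic explains the optimal exponent. One round of $K$ queries is defeated when the source is two hops from a hub of degree about $K$. This has probability about $K^{-\beta}$. To defeat one more round, a hub of degree $D$ on the source's path must be hidden among $K$ similar hubs, all attached to a larger hub.

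However, the $D$ branch sizes of a hub reveal its infection time to within $D^{-1/2}$. The true hub was infected before the larger hub, and the decoys after it. They can be confused only if all these infections fall within a window of length $D^{-1/2}$.

A neighbor of the larger hub is thus a decoy with probability about $D^{-\beta-1/2}=D^{-\gamma}$, and the larger hub needs degree $D'=KD^\gamma$. The true hub infects such a node within the window with probability about $D^{1/2}D'^{-\beta}$. Iterating gives degrees $K^{b_1},\dots,K^{b_R}$ and total probability $K^{-a_R}$.

### B. Necessary Budget

**Theorem 1.** *There is a constant $C=C(f)$ such that, for all $R,K\ge1$, every $R$-round algorithm with at most $K$ queries per round satisfies*
$$\liminf_{N\to\infty}\mathbb P[\hat v\ne v_1]\ \ge\ \big((2R)^CK\big)^{-a_R},$$
*even if all answers are truthful. Hence $K_R(\delta)\ge(2R)^{-C}\delta^{-1/a_R}$.*

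The theorem also shows that direction questions are needed to benefit from adaptivity. With truthful identity questions alone, $K$ adaptive queries succeed only if the source lies in a list of $K+1$ nodes chosen from the snapshot. That list can be queried in one round, so $\Omega(\delta^{-1/(\tau-2)})$ queries are needed however many rounds are allowed.

### C. Sufficient Budget

Our algorithm guesses a short description of the path from $v_{RC}$ to the source, and tries all guesses in parallel. A *successor* of a node is a neighbor farther from $v_{RC}$. Successors are ranked by branch size, largest first. For a node $v$ of degree $d$, define its *clock*
$$T(v)=-\log\big(\text{the }\lceil d/2\rceil\text{-th largest branch size of }v\big),$$
and put $\sigma(D)=L/\sqrt D$.

**Definition 1 (Profile).** A profile $\Pi$ consists of:

- a length $m\ge0$;
- for each *level* $j\in\{1,\dots,m\}$, either an integer $r_j\in[1,L^4)$ or the mark *hub*, where the hub levels are $j_1<\dots<j_k$;
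- if $k\ge1$, powers of two $\rho,D_1,\dots,D_k$, and a mark *close* or *far* for each $i\in\{2,\dots,k\}$.

For a large constant $C_0$, the profile is *admissible* if $m\le C_0L$, all but at most $C_0\sqrt L$ levels have $r_j=1$, and
$$L^4/2\le\rho\le D_1\le\dots\le D_k\le e^{C_0L}.$$
Its *widths* are $\omega_1=\rho$ and, for $i\ge2$,
$$\omega_i=\begin{cases}\max\{1,\,D_iD_{i-1}^{-\gamma}\}&\text{if $i$ is close,}\\ 1&\text{if $i$ is far.}\end{cases}$$

**Definition 2 (Candidate tree).** The tree $\mathcal U(\Pi)$ has root $v_{RC}$ at level $m$. A node $v$ at level $j\ge1$ keeps the following successors, where they exist, at level $j-1$.

- If $j$ is not a hub level, it keeps the successor of rank $r_j$.
- If $j=j_1$, it keeps the successors of rank at most $2\rho$.
- If $j=j_i$ with $i\ge2$, it tests each successor $u$. Follow the prescribed ranks from $u$ down to level $j_{i-1}$, reaching a node $w(u)$. Then $u$ passes if $\deg w(u)\ge D_{i-1}$ and
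$$T(w(u))-T(v)<\begin{cases}3\sigma(D_{i-1})&\text{if $i$ is close,}\\-3\sigma(D_{i-1})&\text{if $i$ is far.}\end{cases}$$
The node keeps the successors that pass, truncated arbitrarily to at most $L^3\omega_i$.

Let $\Lambda=\exp(C_0'\sqrt L\log L)$, with $C_0'$ large in terms of $C_0$. Then there are at most $\Lambda$ admissible profiles. Set
$$Q=(4\Lambda^2/\delta)^{1/a_R}.$$

A profile is *hard* if $\{1,\dots,k\}$ contains $R$ disjoint intervals, in each of which the product of the widths exceeds $Q$. Otherwise it is *easy*.

For an easy profile, scan $i=k,k-1,\dots,1$, closing a block as soon as the product of its widths exceeds $Q$. At most $R-1$ blocks are closed. Let $\ell_1>\dots>\ell_{R'-1}$ be the hub levels at which they close, and put $\ell_{R'}=0$.

> **Algorithm 1: CLOCK$(R,\delta)$**
>
> 1. For each easy admissible $\Pi$, build $\mathcal U(\Pi)$ and set $x(\Pi)=v_{RC}$. Run Steps 2 and 3 for all these profiles in parallel.
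> 2. In round $s\le R'$, consider the subtree of $\mathcal U(\Pi)$ rooted at $x(\Pi)$. Query each of its nodes of level at least $\ell_s$, with $\lceil CL\rceil$ repetitions. Decode identity by majority and direction by plurality.
> 3. Follow the decoded directions from $x(\Pi)$ down to level $\ell_s-1$, and make that node the new $x(\Pi)$. End the run if the directions fail to descend within $\mathcal U(\Pi)$, or reach a node decoded as the source.
> 4. Output a node decoded as the source, or any node if there is none.

***Rationale.*** The path to the source almost always enters the largest available branch, so there are few profiles to try. At a hub, the clocks discard every branch that cannot contain the preceding hub of the path. The hub that closes a block costs nothing in that round, because its own answer selects among its successors.

**Theorem 2.** *There are constants $C$ and $\delta_0>0$, depending only on $f,p,q$, such that for all $\delta\le\delta_0$ and all $R\ge1$, CLOCK$(R,\delta)$ has $\limsup_N\mathbb P[\hat v\ne v_1]\le\delta$ and budget at most*
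$$\delta^{-1/a_R}\exp\big(C\sqrt L\log L\big).$$

Theorems 1 and 2 give $K_R(\delta)=\delta^{-1/a_R+o(1)}$. Note that $a_R>Ra_1$ for $R\ge2$. Thus $R$ rounds do polynomially better than the $R$-th root of the one-round budget, which is what repeated equal splitting of a candidate list would give.

## V. AD-Querying and the Adaptivity Gap

### A. Necessary and Sufficient Budget

**Theorem 3.** *If $p<1$, then $K_\infty(\delta)=\Theta(\log(1/\delta))$ as $\delta\to0$.*

### B. Adaptivity Gap

**Theorem 4.** *As $\delta\to0$, uniformly in $R\ge1$,*
$$\log K_R(\delta)=L/a_R+O(\sqrt L\log L). \tag{2}$$
*Consequently:*

*(i) If $p<1$, then $\mathrm{AG}_R(\delta)=\delta^{-1/a_R+o(1)}$. In particular, $\mathrm{AG}_1(\delta)=\delta^{-1/(\tau-2)+o(1)}$.*

*(ii) For fixed $\theta\in(1/2,1)$, the least $R$ with $K_R(\delta)\le\exp(L^\theta)$ is*
$$\frac{(1-\theta)\log L}{\log(\tau-3/2)}+O(1).$$

Thus a bounded number of rounds always leaves a polynomial budget, while $O(\log\log(1/\delta))$ rounds make it subpolynomial.

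## VI. Proofs

The words parent, child and descendant refer to the rooting at $v_1$. Whenever $\delta$ appears, it is assumed small.

### A. Preliminaries

Let $\xi\ge2$ be the number of children of a node other than the source, and put $\alpha=\mathbb E\xi-1\ge1$. An edge is *active* if it joins an infected node to an uninfected one. An *ordinary branch* is the process started from one active edge. Let $Z(s)$ and $J(s)$ be its numbers of active edges and infected nodes after time $s$.

The process $Z$ is a Markov branching process. We use the following standard facts [13, Ch. III], [14].

- $\mathbb EZ(s)=e^{\alpha s}$. Hence $\mathbb EJ(s)=\int_0^s e^{\alpha u}du\le Cs$ for $s\le1$.
- $e^{-\alpha s}Z(s)\to X$ almost surely, where $X>0$ almost surely, $\mathbb EX=1$, and $\mathbb EX^\theta<\infty$ for $1<\theta<\beta$.

The strong law gives $Z(s)/J(s)\to\alpha$. Splitting at the first infection gives
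$$X\overset d=e^{-\alpha E}(X_1+\dots+X_\xi), \tag{3}$$
where $E$ is a rate-one exponential, the $X_i$ are copies of $X$, and all variables on the right are independent.

**Lemma 1.** *(a) $\mathbb EX^{-\kappa}<\infty$ for some $\kappa>0$.*

*(b) $X$ has no atoms. If $x_*$ is its median and $0\le\sigma\le1$, then $\mathbb P[X\le x_*e^{-\sigma}]$ and $\mathbb P[X\ge x_*e^{\sigma}]$ are both at most $\frac12-c\sigma$.*

*Proof.* (a) Let $F$ be the distribution function of $X$. Since $\xi\ge2$, (3) gives $F(x)\le x^{1/(4\alpha)}+F(x^{3/4})^2$ for $x<1$. Choose $y$ so small that $F(y)\le1/4$ and the solution $\kappa'$ of $y^{\kappa'}=1/4$ is at most $1/(6\alpha)$.

If $x\le y$ and $F(x^{3/4})\le x^{3\kappa'/4}$, then $F(x)\le2x^{3\kappa'/2}\le x^{\kappa'}$. By induction, $F(x)\le x^{\kappa'}$ at every point $x=y^{(4/3)^n}$. Monotonicity gives $F(x)\le x^{3\kappa'/4}$ for all $x\le y$, which proves (a).

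(b) Let $Y=X_1+\dots+X_\xi$, which is unbounded. By (3), $F(x)=\mathbb E\min\{1,(x/Y)^{1/\alpha}\}$. So $X$ has density $\alpha^{-1}x^{1/\alpha-1}\mathbb E[Y^{-1/\alpha};Y>x]$, which is bounded below on compact subsets of $(0,\infty)$. ∎

For $v\ne v_1$ with parent $v^-$, let $X_v$ be the limit $X$ for the ordinary branch started from the edge $v^-v$. Define the *mass* $M(v)=e^{-\alpha t(v^-)}X_v$, and let $M(v_1)$ be the total mass of the children of $v_1$.

The branch of $v$ containing a child $u$ has mass $M(u)$, and its parent branch has mass $M(v_1)-M(v)$. Almost surely, the size of every branch divided by $N$ converges to its mass divided by $M(v_1)$. By Lemma 1(b), the branches of a node have distinct masses, and none has mass exactly $M(v_1)/2$. In particular, the ranks at any fixed node eventually stabilize.

Let $\mathrm{ind}(v)$ be the position of $v$ in the order of infection. For $v\neq v_1$, let $B(v)$ be the number of active edges just after $v$ is infected, not counting the edges leaving $v$. All degrees are at least three, so
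$$B(v)\ge\mathrm{ind}(v),\qquad B(v)\ge\deg w\quad\text{for every }w\ne v_1\text{ infected before }v. \tag{4}$$
Given the history up to $t(v)$, including $\deg v$, the parent branch of $v$ has mass $e^{-\alpha t(v)}$ times a sum of $B(v)$ independent copies of $X$. The variables $X_u$ of the children of $v$ are further independent copies.

For the lower bounds, let $G(1)$ be the snapshot at time $1$, again with degrees and random labels.

**Lemma 2.** *An algorithm for $G_N$ with error $e_N$ yields a randomized algorithm for $G(1)$ with no more rounds or queries, and with error at most $e_N+\mathbb P[|G(1)|>N]$. It can use either the same noisy answers or truthful answers.*

*Proof.* Given $G(1)$, the rest of the network and the later infections are independent of the identity of the source. Simulate them until $N$ nodes are infected, relabel at random, and run the given algorithm. The parent of every simulated node is known, so its answers can be simulated. Noisy answers can also be generated from truthful ones. ∎

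### B. Proof of Proposition 1

Let $A$ be a large constant. For an integer $n\in(K,2K]$, let $w$ be the $n$-th infected node. Let $\mathcal E_n$ be the event that $w$ is not adjacent to $v_1$, $B(w)\le AK$, and $\deg w\ge32AK$.

We have $\mathbb EB(w)\le CK$, and $w$ is adjacent to $v_1$ with probability at most $\mathbb E[\deg v_1]/n$. So the first two conditions hold with probability at least $1/2$. The third is independent of them, so $\mathbb P[\mathcal E_n]\ge cK^{-\beta}$. By (4), the events $\mathcal E_n$ are disjoint.

Condition on $\mathcal E_n$, write $d=\deg w$, and measure masses in units of $e^{-\alpha t(w)}$. By Markov's inequality, the parent branch has mass at most $d/4$ with probability at least $7/8$. Since $\mathbb EX=1$, with probability tending to one as $K\to\infty$ the child branches have total mass at least $3d/4$ and each has mass at most $d/4$.

On these events, $w=v_{RC}$ for all large $N$. It then has more than $K$ infected neighbors, and the source is farther away than all of them. Summing over $n$ gives error at least $cK^{1-\beta}$. ∎

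### C. Proof of Theorem 1

By Lemma 2, and by fixing the internal randomness, it suffices to consider deterministic algorithms that see $G(1)$ and receive truthful answers.

The *state* of a branch is the isomorphism class of its rooted tree of infected nodes, marked with their degrees. It may be empty. Let $P_s$ be the law of the state of an ordinary branch after time $s$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy.

**Lemma 3.** *For $s,s'\in[1/2,1]$, we have $\mathrm{KL}(P_s\|P_{s'})\le C(s-s')^2$.*

*Proof.* The law $P_{s'}$ is the law at time $s$ when all rates are multiplied by $a=s'/s$. The two histories on $[0,s]$ have relative entropy
$$\mathbb E\Big[-J(s)\log a+(a-1)\int_0^sZ(u)\,du\Big]=\mathbb EJ(s)\,(a-1-\log a)\le C(s-s')^2.$$
The state is a function of the history. ∎

**Lemma 4.** *Let $P,\mu,\mu'$ be laws on a countable set with $\zeta\mu'\le P$, where $\zeta>0$. Form a vector of length $\ell$ with independent entries, in which a uniformly random position $I$ has law $\mu$ and the others have law $P$.*

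*(a) The law of the vector is within total variation distance $\mathrm{TV}(\mu,\mu')+(\zeta\ell)^{-1/2}$ of $P^{\otimes\ell}$.*

*(b) A set of at most $k$ positions, chosen from the vector and independent randomness, contains $I$ with probability at most $\mathrm{TV}(\mu,\mu')+k/(\zeta\ell)$.*

*Proof.* By coupling, assume $\mu=\mu'$. Put $g=d\mu'/dP\le1/\zeta$. The vector has density $\ell^{-1}\sum_ig(x_i)$ with respect to $P^{\otimes\ell}$. This density has variance at most $1/(\zeta\ell)$, which gives (a). A set $S$ contains $I$ with probability $\mathbb E_{P^{\otimes\ell}}[\ell^{-1}\sum_{i\in S}g(x_i)]\le k/(\zeta\ell)$, which gives (b). ∎

***Step 1: A chain of hubs.*** Put $n=R+1$ and $\varepsilon=c_0/n^2$, where $c_0=c_0(f)$ is small. Let $k_0=1$ and $k_1=\dots=k_R=K$. Define
$$D_0=d_0,\qquad D_{j+1}=\varepsilon^{-3}k_jD_j^\gamma,\qquad \theta_j=\varepsilon D_j^{-1/2}\qquad(0\le j\le R).$$
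A *chain* is a descending path $y_0=v_1,y_1,\dots,y_n$ with $\deg y_j\in[D_j,2D_j)$ for $0\le j\le n$ and $t(y_{j+1})-t(y_j)\le\theta_j$ for $0\le j\le R$. The expected number $\Psi$ of chains satisfies
$$\Psi\ge\prod_{j=0}^Rc\,D_j\theta_jD_{j+1}^{-\beta}=\prod_{j=0}^Rc\,\varepsilon D_j^{1/2}D_{j+1}^{-\beta}.$$
By induction, $K^{b_j}\le D_{j+1}\le K^{b_j}\varepsilon^{-C\gamma^j}$. With (1), this gives
$$\Psi\ge K^{-a_R}\varepsilon^{C\gamma^R}\ge2\big((2R)^CK\big)^{-a_R}. \tag{5}$$

We use a size-biased law with a marked path, as in [15]. For an event $\mathcal A$ concerning the process and a marked chain, set
$$\mathbb P^*[\mathcal A]=\Psi^{-1}\,\mathbb E\sum_{\text{chains}}\mathbf 1_{\mathcal A}.$$
Under $\mathbb P^*$, the following objects are independent:

- the delays along the chain, which are exponentials conditioned to be at most $\theta_j$;
- the degrees of the $y_j$, with laws $\nu_j$ supported on $[D_j,2D_j)$;
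- the branches leaving the chain, which are ordinary.

Here $\nu_j(k)$ is proportional to $kf_k$ for $j=0$, to $(k-1)\hat f_k$ for $0<j<n$, and to $\hat f_k$ for $j=n$. In every case,
$$\nu_j(k)\le CD_j^\beta\hat f_k. \tag{6}$$

A second chain must leave the marked one at some $y_j$ with $j\le R$. This has $\mathbb P^*$-probability at most $\sum_jCD_j\theta_jD_{j+1}^{-\beta}\le Cn\varepsilon\le1/4$. Therefore
$$\mathbb P[\hat v\ne v_1]\ge\Psi\,\mathbb P^*[\hat v\ne v_1,\text{ the chain is unique}]\ge\Psi\big(\tfrac34-\mathbb P^*[\hat v=v_1]\big). \tag{7}$$

***Step 2: The source's branch looks ordinary.*** Work under $\mathbb P^*$ and condition on the delays along the chain. Put $s_j=1-t(y_j)\in[3/4,1]$. For $0\le j\le R$, let $A_j$ be the branch of $y_{j+1}$ containing $y_j$, and let $\mu_j$ be the law of its state at time $1$. Note that $v_1\in A_0\subset A_1\subset\dots\subset A_R$.

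Let $H_{j,s}$ be the law of the state whose root has degree $k\sim\nu_j$ and carries $k-1$ independent states of law $P_s$. Then $\mu_0=H_{0,s_0}$. For $j\ge1$, the law $\mu_j$ is obtained from $H_{j,s_j}$ by giving one uniformly chosen state of these $k-1$ the law $\mu_{j-1}$.

Let $\mu_j'$ be the mixture of $H_{j,s_{j+1}-E}$, where $E$ is exponential conditioned on $E\le\theta_j$. Decompose an ordinary branch at its first infection and use (6). This gives
$$\zeta_j\mu_j'\le P_{s_{j+1}},\qquad\text{where }\ \zeta_j=c\,\theta_jD_j^{-\beta}=c\,\varepsilon D_j^{-\gamma}.$$
In particular,
$$\zeta_jD_{j+1}=c\,\varepsilon^{-2}k_j. \tag{8}$$

Since $|s_j-(s_{j+1}-E)|\le2\theta_j$, Lemma 3 and Pinsker's inequality give
$$\mathrm{TV}(H_{j,s_j},\mu_j')\le C\sqrt{D_j}\,\theta_j=C\varepsilon.$$
For $j\ge1$, Lemma 4(a) and (8), applied conditionally on the degree of the root, give
$$\mathrm{TV}(\mu_j,H_{j,s_j})\le\mathrm{TV}(\mu_{j-1},\mu_{j-1}')+C\varepsilon.$$
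By induction, $\mathrm{TV}(\mu_j,\mu_j')\le Cn\varepsilon$ for all $j\le R$.

Now let $S$ be a set of at most $k_j$ nodes, chosen from $G(1)$ and the labels of $y_{j+1},\dots,y_n$. We claim that
$$\mathbb P^*[S\cap A_j\ne\emptyset]\le Cn\varepsilon. \tag{9}$$

List $A_j$ and the ordinary branches of $y_{j+1}$ in uniformly random order. Given $\deg y_{j+1}$, their states form a vector as in Lemma 4, of length at least $D_{j+1}/2$. This vector is independent of the rest of the snapshot.

The randomly labelled snapshot, with $y_{j+1},\dots,y_n$ marked, can be generated from the vector and the rest without knowing the position of $A_j$. The set $S$ meets at most $k_j$ of the listed branches. Lemma 4(b) and (8) prove (9).

***Step 3: Each round passes at most one hub.*** Let $S_1$ be the set queried in round one. For $2\le i\le R$, let $S_i$ be the set that the algorithm would query in round $i$ if every earlier respondent answered "no" and pointed toward $y_{n-i+1}$. Define $S_{R+1}$ in the same way as the set containing its output. If this hypothetical run questions $y_{n-i+1}$ itself before round $i$, put $S_i=\emptyset$.

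The set $S_i$ is determined by $G(1)$ and $y_{n-i+1}$, and $|S_i|\le k_{n-i}$. By (9), except with probability $Cn^2\varepsilon\le1/4$,
$$S_i\cap A_{n-i}=\emptyset\qquad\text{for all }1\le i\le R+1.$$

On this event, the true run follows the sets $S_i$. Indeed, suppose that it does so before round $i$. All earlier respondents then lie outside $A_{n-i+1}$, which is connected and contains both $v_1$ and $y_{n-i+1}$. Their true answers are therefore the hypothetical ones, so the next set is $S_i$.

In particular, the output lies outside $A_0$ and is wrong. Thus $\mathbb P^*[\hat v=v_1]\le1/4$, and (5) and (7) complete the proof. ∎

### D. Proof of Theorem 2

***Step 1: The path to the rumor center.*** Starting from $u_0=v_1$, move to a child of mass greater than $M(v_1)/2$ as long as one exists. Lemma 5 shows that this stops almost surely, at a node $u_m$. All branches of $u_m$ have mass below $M(v_1)/2$, so $u_m=v_{RC}$ for all large $N$.

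For $1\le j\le m$, let $r_j$ be the rank by mass of the source's branch among the branches of $u_j$ that do not contain $u_m$.

**Lemma 5.** *With probability $1-O(\delta^2)$, we have $m\le C_1L$, and at most $C\sqrt L$ indices $j$ have $r_j\ge2$.*

*Proof.* Fix $\theta\in(1,\beta)$. Summing over nodes at depth $h$,
$$\mathbb E\sum_{v}M(v)^\theta\le C\Big(\frac{1+\alpha}{1+\alpha\theta}\Big)^{h}.$$
If $m\ge h$, some node at depth $h$ has mass greater than $M(v_1)/2$. By Lemma 1(a), $M(v_1)\ge\delta^C$ with probability $1-O(\delta^2)$. Markov's inequality with $h=\lfloor C_1L\rfloor$ and $C_1$ large proves the first claim.

For any descending path $v_1=u'_0,\dots,u'_\ell$ and $j<\ell$, let $V_j$ be the sum of $X_u$ over the children $u\ne u'_{j+1}$ of $u'_j$. Take $\kappa<\min\{1,\beta-1\}$ as in Lemma 1(a). If $u'_j$ has $k$ children, then
$$\mathbb E\,e^{\kappa|\log V_j|}\le k^\kappa+\mathbb EX^{-\kappa}.$$
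Both offspring laws have finite $(1+\kappa)$-th moments. By independence,
$$\mathbb E\sum_{\text{paths of length }\ell}\exp\Big(\kappa\sum_{j<\ell}|\log V_j|\Big)\le C^\ell.$$
So with probability $1-O(\delta^2)$, every path of length at most $C_1L$ satisfies $\sum_j|\log V_j|\le CL$.

Apply this to $u_0,\dots,u_m$. Put $S_j=e^{-\alpha t(u_j)}V_j$ and $F_j=S_0+\dots+S_{j-1}$. The source's branch at $u_j$ has mass $F_j$. If $j<m$ and $r_j\ge2$, then $S_j\ge F_j$, and so $F_{j+1}\ge2F_j$.

Suppose that $i_1<\dots<i_{2g}<m$ are such indices. For $a<b$,
$$S_{i_b}\ge F_{i_b}\ge2^{b-a-1}F_{i_a+1}\ge2^{b-a-1}S_{i_a}.$$
Infection times increase along the path, so $V_{i_b}\ge2^{b-a-1}V_{i_a}$ as well. Pairing $a$ with $a+g$ gives $g(g-1)\log2\le\sum_j|\log V_j|\le CL$. ∎

***Step 2: High-degree nodes behave typically.*** Let $\mathcal B$ be the ball of radius $2C_1L$ around $v_1$. Let $\mathrm{med}(v)$ be the $\lceil\deg v/2\rceil$-th largest branch mass of $v$.

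**Lemma 6.** *With probability $1-O(\delta^2)$, all degrees in $\mathcal B$ are at most $e^{CL}$, and every $v\in\mathcal B\setminus\{v_1\}$ of degree $d\ge L^4/2$ has the following properties.*

*(G1) $|\log\mathrm{med}(v)+\alpha t(v)-\log x_*|\le\sigma(d)$.*

*(G2) For every integer $r\in[L^4,d]$, fewer than $r-1$ children $u$ of $v$ have $X_u\ge8d/r$.*

*(G3) If $B(v)\ge L^2$, the parent branch of $v$ has mass at least $\frac14x_*B(v)e^{-\alpha t(v)}$.*

*(G4) For every power of two $D\in[L^4/2,d]$, at most $L^2\max\{1,dD^{-\gamma}\}$ child branches of $v$ contain a node $w$ with $\deg w\ge D$ and $t(w)\le t(v)+6\sigma(D)$.*

*Proof.* The ball of radius $2C_1L+1$ has expected size at most $e^{CL}$. Markov's inequality gives the degree bound.

Let $v$ be the $n$-th infected node, and condition on the history up to $t(v)$, including its degree $d\in[L^4/2,e^{CL}]$. Each property then fails with probability at most $e^{-cL^2}$, for the following reasons.

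- If (G1) fails, at least $d/2-1$ of the $d-1$ variables $X_u$ lie above $x_*e^{\sigma(d)}$, or that many lie below $x_*e^{-\sigma(d)}$. By Lemma 1(b) and Hoeffding's inequality, this has probability at most $2e^{-cd\sigma(d)^2}=2e^{-cL^2}$.
- The count in (G2) is binomial with mean at most $r/8$. It reaches $r/2$ with probability at most $(e/4)^{r/2}$. Sum over $r$.
- For (G3), at least a quarter of $B(v)$ independent copies of $X$ exceed $x_*$, except with probability $e^{-B(v)/8}$.
- The count in (G4) is binomial with mean at most $Cd\,\mathbb EJ(6\sigma(D))D^{-\beta}\le CLdD^{-\gamma}$. By the Chernoff bound, it exceeds the stated value with probability at most $2^{-L^2}$. There are $O(L)$ values of $D$.

Membership of $v$ in $\mathcal B$ is determined by the conditioning. Summing over $n$ bounds the failure probability by $\mathbb E|\mathcal B|\,e^{-cL^2}=O(\delta^2)$. ∎

Let $\mathcal G$ be the event on which Lemmas 5 and 6 both hold. Call $u_j$ a *hub* if $r_j\ge L^4$, and list the hubs as $w_1,\dots,w_k$ in order of infection.

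On $\mathcal G$, consider a hub $w$ with rank $r$ and degree $d$. It has $r-1$ child branches heavier than its parent branch. By (G2), the parent branch has mass less than $(8d/r)e^{-\alpha t(w)}$. Then (G3) and (4) give
$$\mathrm{ind}(w)\le B(w)\le L^2d/r. \tag{10}$$
Since $r\ge L^4$, (4) and (10) also show that the degrees of $w_1,\dots,w_k$ are increasing.

Define the *true profile* $\Pi^*$ as follows. It records $m$, the hub levels, and the ranks at all other levels. The numbers $D_i$ and $\rho$ are $\deg w_i$ and the rank at $w_1$, rounded down to powers of two. An index $i\ge2$ is close if
$$\alpha\big(t(w_i)-t(w_{i-1})\big)\le6\sigma(D_{i-1}),$$
and far otherwise. For $C_0$ large enough, $\Pi^*$ is admissible on $\mathcal G$.

**Lemma 7.** *Almost surely on $\mathcal G$, for all large $N$, the tree $\mathcal U(\Pi^*)$ contains $u_m,\dots,u_0$.*

*Proof.* Only nodes of the finite set $\mathcal B$ are examined, so their ranks have stabilized for large $N$. The next node of the path is kept at every non-hub level and at $w_1$.

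Consider $v=w_i$ with $i\ge2$, and put $\sigma=\sigma(D_{i-1})$. Let $w$ be a tested node of degree at least $D_{i-1}$. By (G1),
$$\Big|\lim_N\big(T(w)-T(v)\big)-\alpha\big(t(w)-t(v)\big)\Big|\le2\sigma.$$
The correct successor leads to $w=w_{i-1}$. Every other successor leads to a descendant of $v$, which was infected after $v$.

If $i$ is far, the limit is below $-4\sigma$ for the correct successor and at least $-2\sigma$ for the others. So only the correct successor passes.

If $i$ is close, the limit is at most $2\sigma$ for the correct successor, so it passes. Any other successor with $t(w)>t(v)+6\sigma$ has limit above $4\sigma$, so it fails. By (G4), at most $1+2L^2\omega_i\le L^3\omega_i$ successors pass, and there is no truncation. ∎

***Step 3: Hard profiles are rare.***

**Lemma 8.** *For every hard admissible profile $\Pi$, we have $\mathbb P[\mathcal G,\ \Pi^*=\Pi]\le\Lambda Q^{-a_R}$.*

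*Proof.* On this event, (10) shows that there are nodes $w_1,\dots,w_k\ne v_1$, infected in this order, with $\deg w_i\in[D_i,2D_i)$ and the following properties:

- $\mathrm{ind}(w_1)\le2L^2D_1/\rho$;
- if $i$ is far, then $\mathrm{ind}(w_i)\le2L^2D_i$;
- if $i$ is close, then $w_i$ is a descendant of $w_{i-1}$ infected within time $6\sigma(D_{i-1})$ of it.

The degree of each newly infected node is independent of the past. Hence, given the history up to the infection of $w_{i-1}$, the expected number of choices for $w_i$ is at most $CL^2\phi_i$, where
$$\phi_1=\frac{D_1^{1-\beta}}{\rho},\qquad
\phi_i=\begin{cases}D_i^{1-\beta}&\text{if $i$ is far,}\\ D_{i-1}^{1/2}D_i^{-\beta}&\text{if $i$ is close.}\end{cases}$$
For $i=1$ no conditioning is needed. In the close case, we used that $w_{i-1}$ starts fewer than $2D_{i-1}$ ordinary branches and that $\mathbb EJ(s)\le Cs$. By the tower property, the expected number of such sequences is at most
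$$(CL^2)^k\prod_i\phi_i\le\Lambda\prod_i\phi_i.$$
Admissibility gives $\phi_i\le1$ for all $i$.

Put $g_i=\log\omega_i$, and call $i$ *wide* if $g_i>0$. Put $z_0=0$, $z_1=\log\rho$, and $z_i=\log D_i$ for $i\ge2$. The $z_i$ are nondecreasing. Let $\lambda=\beta-1/(2\gamma)>0$. Every wide index satisfies
$$z_i\ge g_i+\gamma z_{i-1},\qquad -\log\phi_i\ge\lambda z_i+\frac{g_i}{2\gamma}. \tag{11}$$
For $i=1$, this follows from $z_1=g_1$ and $\phi_1\le\rho^{-\beta}$. A wide index $i\ge2$ is close, and (11) follows from $\log D_{i-1}=(z_i-g_i)/\gamma$. In particular, for every index, wide or not,
$$z_i\ge g_i+z_{i-1}. \tag{12}$$

Let $I_1<\dots<I_R$ be intervals witnessing that $\Pi$ is hard. Let $e_j$ be the last wide index of $I_j$, and put $e_0=0$. Apply (11) at the first wide index of $I_j$ and (12) at the later indices. This gives $z_{e_j}\ge\log Q+\gamma z_{e_{j-1}}$, and hence $z_{e_j}\ge b_j\log Q$. Summing the second inequality of (11) over wide indices,
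$$-\sum_i\log\phi_i\ge\Big(\lambda\sum_{j=1}^Rb_j+\frac R{2\gamma}\Big)\log Q=a_R\log Q.$$
The last equality uses $(b_j-1)/\gamma=b_{j-1}$ and (1). ∎

There are at most $\Lambda$ admissible profiles. By the choice of $Q$,
$$\mathbb P[\mathcal G,\ \Pi^*\text{ is hard}]\le\Lambda^2Q^{-a_R}=\delta/4. \tag{13}$$

***Step 4: Budget and error.*** Consider one round of one run. The number of queried nodes at any level is at most the product of the bounds $L^3\omega_i$ over the hubs of the current block, excluding the hub that closes it. This product is at most $L^{3k}Q\le\Lambda Q$.

A run has at most $m+1\le\Lambda$ levels, and each is queried in only one round. So all runs together question at most $\Lambda^3Q$ nodes, counted with multiplicity. Since $a_R>1$, the total budget is at most
$$\lceil CL\rceil\Lambda^3Q\le\delta^{-1/a_R}\exp(C\sqrt L\log L).$$

The true identity answer has probability $p>1/2$. At a node other than the source, the true direction is more likely than any other direction by at least $p(qd_0-1)/(d_0-1)>0$.

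The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function of $\ell$ independent samples deviates from the true one by more than $\eta$ somewhere with probability at most $2e^{-2\ell\eta^2}$. Order the possible answers of a node arbitrarily and apply this inequality. It follows that $\ell$ repetitions are decoded incorrectly with probability at most $2e^{-c\ell}$, whatever the degree. Since $\Lambda^3Q\le\delta^{-2}$, taking $\ell=\lceil CL\rceil$ makes all decodings correct with probability at least $1-\delta/4$.

Suppose that $\mathcal G$ holds, $\Pi^*$ is easy, $N$ is as in Lemma 7, and all decodings are correct. By induction over the rounds, $x(\Pi^*)$ stays on the path to the source. The last round of that run queries the source, and no other node is decoded as the source. With (13), the limiting error is at most $O(\delta^2)+\delta/4+\delta/4\le\delta$. ∎

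### E. Proof of Theorem 3

***Necessary budget.*** With positive probability, $G(1)$ consists of two nodes, both of degree $d_0$. Given this event, each of the two labels is the source with probability $1/2$. Under either hypothesis, all of at most $K$ answers are "yes" with probability at least $(1-p)^K$. In that case the two transcripts coincide. By Lemma 2, the limiting error is at least $c(1-p)^K$, so $K_\infty(\delta)=\Omega(L)$.

***Sufficient budget.*** Let $\mathcal U$ be the union of $\mathcal U(\Pi)$ over all admissible profiles. By (12), $\prod_i\omega_i\le e^{z_k}\le e^{C_0L}$. Hence $\mathcal U$ is a tree with at most $e^{CL}$ nodes. By Lemma 7, it contains the source with limiting probability $1-O(\delta^2)$.

We search $\mathcal U$ by the method of [11], [12], and include a short analysis. A constant number of repetitions makes each decoded reply wrong with probability at most $1/10$.

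Start with weight one on every node. At each step, query a node each of whose branches in $\mathcal U$ carries at most half of the total weight. Then halve the weight of every node inconsistent with the reply. After $\ell$ steps, output a heaviest node.

Let $W$ be the total weight, and let $W'$ be $W$ minus the largest weight. Neither quantity ever increases. If the nodes consistent with the reply carry at most $W/2$, then $W$ shrinks by a factor of at most $3/4$. Otherwise the reply is "yes" at a node of weight greater than $W/2$, and $W'$ is halved. After $\ell$ steps, therefore,
$$WW'\le|\mathcal U|^2(3/4)^\ell.$$

Suppose that the source is in $\mathcal U$, that $b$ replies were wrong, and that the output is wrong. The source has weight $2^{-b}$, so $WW'\ge4^{-b}$. Hence $b\ge\ell/5-\log_2|\mathcal U|$. For $\ell=\lceil CL\rceil$ with $C$ large, Hoeffding's inequality bounds the probability of this by $\delta/2$. ∎

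### F. Proof of Theorem 4

Theorem 2 gives the upper bound in (2). For $R\le L$, Theorem 1 gives the lower bound. For $R>L$, we have $L/a_R=O(1)$, and the lower bound follows from $K_R\ge1$.

Part (i) follows from (2) and Theorem 3. Part (ii) follows from (2), from $\gamma^{R-1}\le a_R\le C\gamma^R$, and from $\sqrt L\log L=o(L^\theta)$. ∎

## VII. Conclusion

For scale-free Galton–Watson trees with $\tau>3$ and minimum degree at least three, we determined the exponent of the optimal query budget for every number of rounds. The obstruction is a chain of hubs infected so close together in time that their branch sizes do not reveal their order. Each additional round forces one more hub into this chain, which makes the exponent decay geometrically.

Our upper and lower bounds differ by a factor $\exp(O(\sqrt L\log L))$, so they do not determine the exact order of $K_R(\delta)$. The proofs also do not cover nodes of degree one or two, graphs with cycles, or the range $2<\tau\le3$, where the offspring mean is infinite.
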